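\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\price}{\mathrm{price}}

\title{Tight Bounds for Explainable $k$-Medians\\ in Every $\ell_p$ Norm and Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explainable clustering is one given by a decision tree with $k$ leaves and axis-parallel cuts. We determine how much this restriction can raise the $k$-medians cost, as a function of the number of clusters, the dimension and the norm together. For all $k\ge2$, $d\ge1$ and $1\le p\le\infty$, the worst-case ratio in $\ell_p^d$ is
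\[
\Theta\Big(\min\{d,\log k\}\cdot\log\big(2+\min\{p,\ \log k,\ \log(1+d/\log k)\}\big)\Big),
\]
with absolute constants. In high dimension this is $\Theta(\log k\log 2p)$ for $p\le\log k$, and $\Theta(\log k\log\log k)$ for larger $p$, including $p=\infty$. The best previous bound for general $p$ was $O(p\,(\log k)^{1+1/p-1/p^2}\log\log k)$. We thus improve the dependence on $p$ exponentially, and we show that the remaining dependence is necessary.
\end{abstract}

\section{Introduction}

A clustering is easy to audit if every cluster is described by comparing single features with thresholds. Dasgupta, Frost, Moshkovitz and Rashtchian~\cite{DFMR} called a clustering \emph{explainable} if its clusters are the $k$ leaves of a decision tree made of such comparisons. The worst-case ratio between the cost of the best explainable clustering and that of the best unrestricted one is the \emph{price of explainability}.

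For $k$-medians the price depends on $k$, on the dimension $d$, and on the norm. For $\ell_1$, Esfandiari, Mirrokni and Narayanan~\cite{EMN} proved the upper bounds $O(\log k\log\log k)$ and $O(d\log^2d)$ and the lower bound $\Omega(\min\{d,\log k\})$. The factor $\log\log k$ was later removed~\cite{GPSY,MS23}. For general finite $p$, the best bound is $O(p\,(\log k)^{1+1/p-1/p^2}\log\log k)$, due to Makarychev, Papanikolaou and Shan~\cite{MPS}. It grows linearly in $p$ and says nothing about $\ell_\infty$. To our knowledge, no lower bound above $\Omega(\log k)$ was known for any $p$.

We determine the price in all three parameters. Write $\price_p(k,d)$ for the price of explainability of $k$-medians in $\ell_p^d$, and let
\[
\Psi(k,d,p)=\min\{d,\log k\}\cdot\log\big(2+\min\{p,\ \log k,\ \log(1+d/\log k)\}\big).
\]

\begin{theorem}\label{thm:main}
For all $k\ge2$, $d\ge1$ and $p\in[1,\infty]$, we have $\price_p(k,d)=\Theta(\Psi(k,d,p))$. The implied constants do not depend on $k$, $d$ or $p$.
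\end{theorem}

First, the theorem shows that the price grows with $p$, and that it grows exactly as $\log p$ until $p$ reaches $\log k$. Thus $\log k\log\log k$, which was an overestimate for $\ell_1$, is the true answer for $\ell_\infty$. Next, for $p=2$ the bound is $O(\log k)$, matching the lower bound of~\cite{MS21}. Finally, the theorem locates the dimensions in which the norm matters. Up to $d=O(\log k)$ all $\ell_p$ norms have price $\Theta(d)$. Beyond this point the price for $\ell_1$ stops growing, while the price for $\ell_\infty$ continues to grow doubly logarithmically in $d$. Table~\ref{table} compares these bounds with prior work.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
\textbf{Setting}&\textbf{Prior work}&\textbf{This paper}\\\hline\hline
$p=\infty$, $d$ unrestricted& --- &$\Theta(\log k\log\log k)$\\\hline
$p=\infty$, $\log k\le d\le k$& --- &$\Theta\big(\log k\log\log\frac{3d}{\log k}\big)$\\\hline
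$p\le\log k$, $d$ unrestricted&$O(p\log^{1+1/p-1/p^2}k\,\log\log k)$ \cite{MPS}&$\Theta(\log k\log 2p)$\\
&$\Omega(\log k)$ for $p=1,2$ \cite{DFMR,MS21}&\\\hline
any $p$, $d\le\log k$&$O(d\log^2d)$ and $\Omega(d)$ for $p=1$ \cite{EMN}&$\Theta(d)$\\\hline
\end{tabular}
\caption{The price of explainability for $k$-medians in $\ell_p^d$.}\label{table}
\end{table}

As in~\cite{EMN}, our algorithms look only at a set of $k$ reference centers, and their guarantees hold in expectation for every individual point of $\BR^d$.

\subsection{Other Related Work}

Random cuts were analyzed independently in~\cite{EMN,GJPS,MS21}. Gupta, Pittu, Svensson and Yuan~\cite{GPSY} showed that the price for $\ell_1$ in unrestricted dimension is $(1+o(1))\log k$. The first bounds depending on the dimension are due to Laber and Murtinho~\cite{LM}. For $k$-means, Charikar and Hu~\cite{CH} showed that the price is $k^{1-2/d}$ up to polylogarithmic factors. The objective $\sum_x\|x-\mu\|_p^p$, studied in~\cite{GJPS}, is different from ours and has price polynomial in $k$ for $p>1$.

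\subsection{Preliminaries and Notation}

Logarithms are natural unless a base is shown, and $L=1+\log k$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. All $O(\cdot)$ constants are absolute as well.

A \emph{cut} $\omega=(r,z)$ has the two sides $\{y:y_r<z\}$ and $\{y:y_r\ge z\}$. It \emph{separates} two points if they lie on different sides. The cost of a partition of a finite set $\mathcal X\subset\BR^d$ is the sum, over its parts $\mathcal X_i$, of $\min_\mu\sum_{x\in\mathcal X_i}\|x-\mu\|_p$. We define $\price_p(k,d)$ as the supremum over $\mathcal X$ of the least cost of a tree of cuts with at most $k$ leaves, divided by the least cost of a partition into $k$ parts.

Our algorithms receive a set $\mathcal M$ of $k$ distinct centers. We write $U$ for the set of centers in the current node, and $[a_r,b_r]$ for the smallest interval containing their $r$th coordinates. A cut \emph{splits} $U$ if both of its sides meet $U$. To \emph{apply} a cut to a node means to create two children if the cut splits $U$, and to leave the node as it is otherwise. In the end each leaf holds one center, and $s(x)$ denotes the center in the leaf of $x$.

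Throughout the upper bounds we fix a point $x$ and a center $c$, put $v_r=|x_r-c_r|$, and bound the distance from $c$ to $s(x)$ in terms of $v$. Projecting $x$ onto the bounding box of $\mathcal M$ does not change $s(x)$ or increase any $v_r$. So we assume that $x$ lies in this box, and that $x\ne c$. We use the following terms.
\begin{itemize}
\item $Z_r$ is the interval of thresholds $z$ for which $(r,z)$ separates $x$ from $c$. Its length is $v_r$.
\item While $x$ and $c$ are in the same node, $E_r$ is the set of $z\in Z_r$ for which $(r,z)$ splits $U$. It is empty or an interval with endpoint $c_r$. Suprema over an empty $E_r$ are zero.
\item The \emph{parting cut} is the cut that sends $x$ and $c$ to different children. It exists exactly when $s(x)\ne c$.
\end{itemize}
We also use the Mecke equation~\cite[Theorem 4.1]{LP}. For a Poisson process $\Pi$ with a $\sigma$-finite nonatomic intensity $\lambda$ and a measurable $F\ge0$, it states that $\BE\sum_{e\in\Pi}F(e,\Pi)=\int\BE\,F(e,\Pi\cup\{e\})\,d\lambda(e)$.

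\subsection{Our Techniques}

Along the path of $c$, the quantity $\log|U|$ drops by $\log k$ in total. We charge the risk of parting $x$ from $c$ to this drop. A cut that leaves only an $\eps$ fraction of $U$ with $c$ earns $\log(1/\eps)$. In $\ell_p$ the difficult cuts are those with $\eps\ge e^{-p}$, and over this range $\log(1/\eps)$ doubles only $O(\log 2p)$ times. We concentrate the threshold on a stretch where it does not double, and this is the source of the factor $\log p$. Weighing a cut against its lopsidedness appears in the $k$-means algorithm of~\cite{EMN}. The choice of the stretch follows Seymour~\cite{Sey}; related arguments appear in~\cite{CH} and in Indyk's nearest neighbor structure for $\ell_\infty$~\cite{Ind}.

The main difficulty is to avoid a further loss when summing over distance scales. The tight $\ell_1$ analyses~\cite{GPSY,MS23} use exponential clocks, and they rely on the later cuts being independent of the parting cut. Our cuts depend on $U$, so this independence fails. We recover it by drawing a larger \emph{pool} of cuts that does not depend on $U$. The algorithm applies some cuts of the pool at once, and all the others $S$ rounds later. Adaptivity then affects only the order of the cuts. The delay costs a factor polynomial in $S$, but H\"older's inequality takes its $p$th root. A delay polynomial in $p$ therefore costs only a constant.

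When $p$ is large or $d$ is small, randomly shifted grids can serve as the pools (Section~\ref{sec:grid}). Otherwise we draw them with density $|z-m_r|^{p-1}$ around a pivot $m$, which is the density used in~\cite{MS21,MPS}. The pivot must approach $c$, yet it must not react strongly to any single cut. We achieve both by choosing it with the exponential mechanism of differential privacy~\cite{MT} (Section~\ref{sec:poisson}).

For the lower bound (Section~\ref{sec:lower}) we draw centers from a product distribution with doubly exponential tails. Andoni, Croitoru and P\u{a}tra\c{s}cu~\cite{ACP} used such a distribution for nearest neighbor lower bounds in $\ell_\infty$.

\section{Lemmas Common to Both Algorithms}

\subsection{Choosing a threshold in one coordinate}

Fix $U$ and a coordinate $r$. Let $\eps(z)$ be the fraction of $U$ on the smaller side of the cut $(r,z)$. For $y\in[a_r,b_r]$, let $\pi(y,z)\ge1/k$ be the fraction of $U$ on the same side as the value $y$. The \emph{gain} of a function $f\ge0$ at $y$ is
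\[
G_f(y)=\int f(z)\log\frac1{\pi(y,z)}\,dz.
\]
Since $\pi(y,z)\le1-\eps(z)$, we have
\begin{equation}\label{eq:gain}
G_f(y)\ge\int f(z)\eps(z)\,dz.
\end{equation}
Given a parameter $P\ge1$, put $J=\lceil\log_2(2P)\rceil$ and $N=J2^{J+4}$. As $J\le2P$ and $2^J\le4P$, we have $N\le128P^2$.

\begin{lemma}\label{lem:ramp}
Divide an interval $I\subseteq[a_r,b_r]$ of length $\ell>0$ into $N$ equal cells. There is a probability density $g$ supported on $I$ and constant on each cell such that, for all $y\in[a_r,b_r]$,
\[
\ell g(y)\le N\qquad\text{and}\qquad \ell g(y)\le26J\big(G_g(y)+e^{-P}\big).
\]
\end{lemma}

\begin{proof}
The first bound holds for any density that is constant on cells. By symmetry, assume that at the midpoint of $I$ the right side holds at most half of $U$. On the right half of $I$, the function $\lambda(z)=\min\{\log(1/\eps(z)),P\}$ is then nondecreasing, with values in $[\log2,P]$. Divide this half into $J$ pieces of length $\Delta=\ell/(2J)$. Since $2^J\log2>P$, on some piece $\lambda$ stays in $[\lambda_0,2\lambda_0]$, where $\lambda_0$ is its value at the left end.

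Let $n$ be the power of two in $[6\lambda_0,12\lambda_0)$. Then $8\le n\le2^{J+3}$, so the piece can be divided into $n$ equal steps, each a union of cells. Let $g$ spread mass $2^{i-1}/(2^n-1)$ uniformly over the $i$th step from the left.

Suppose that $y$ lies in step $i$; outside the piece $g(y)=0$. Let $M$ be the total mass of the earlier steps. Thresholds in those steps put $y$ on the smaller side, so $G_g(y)\ge\lambda_0M$. Step $i$ has mass $M+1/(2^n-1)$, and hence
\[
\Delta g(y)=nM+\frac n{2^n-1}\le12G_g(y)+2^{-n/2}\le12G_g(y)+e^{-2\lambda_0}.
\]
On the piece, $e^{-2\lambda_0}\le e^{-\lambda(z)}\le\eps(z)+e^{-P}$. Averaging against $g$ and using \eqref{eq:gain} gives $e^{-2\lambda_0}\le G_g(y)+e^{-P}$. The lemma follows because $\ell=2J\Delta$.
\end{proof}

Both algorithms apply certain cuts, called \emph{accepted} cuts, whose thresholds have a density $f$ determined by the past. In the second algorithm $f$ is a rate per unit time. In the next lemma, $\sum$ ranges over all coordinates and all such steps taken while $x$ and $c$ are still in the same node. In continuous time the sum over steps is an integral.

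\begin{lemma}\label{lem:budget}
We have $\BE\sum\int_{E_r}f\le1$ and $\BE\sum\sup_{y\in E_r}G_f(y)\le2L$.
\end{lemma}

\begin{proof}
The first quantity is the probability that there is a parting cut and that it is an accepted cut. Next, $G_f(c_r)$ is the expected decrease of $\log|U|$ on the path of $c$ due to the step, so $\BE\sum G_f(c_r)\le\log k$. For $y\in E_r$, every threshold that separates $y$ from $c_r$ lies in $E_r$. Therefore $G_f(y)\le G_f(c_r)+\log k\int_{E_r}f$, and summing proves the second bound.
\end{proof}

\subsection{Pools and alarms}

Both algorithms run in rounds $j=0,1,2,\dots$. Round $j$ has a \emph{pool} $\cP_j$ of cuts, each of which is applied in round $j$ or in round $j+S$. Here $S$ is a fixed delay.

Fix a cut $\omega$ that separates $x$ from $c$, and let $A$ be the set of centers on the same side of $\omega$ as $x$. Given a sequence of pools, call $j$ an \emph{alarm} if either
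\begin{enumerate}
\item some cut in $\cP_j$ separates $x$ from $c$, or
\item $j$ is the first index for which every center of $A$ is separated from $c$ by a cut in $\cP_0\cup\dots\cup\cP_j$.
\end{enumerate}
Whether $j$ is an alarm depends only on $\cP_0,\dots,\cP_j$, and there is at most one alarm of the second kind. For a round $i$, let $j^*=j^*(i)$ be the first alarm with $j^*\ge i-S$. For our pools it is finite almost surely, since all sufficiently late pools separate $x$ from $c$.

\begin{lemma}\label{lem:alarm}
Suppose that $\omega$ is the parting cut, and that all cuts of the pools $\cP_j$ with $j<i-S$ were applied before it. Then there is a center $a^*\in A$ that is not separated from $c$ by any cut in $\bigcup_{j<j^*}\cP_j$. Moreover, every cut in $\bigcup_{i-S\le j<j^*}\cP_j$ has $x$, $c$ and $a^*$ on one side.
\end{lemma}

\begin{proof}
The node split by $\omega$ contains $c$ and a center of $A$, and no cut applied earlier separates these two. So the alarm of the second kind is not before round $i-S$, and hence not before $j^*$. This gives $a^*$. The last claim holds because no $j$ with $i-S\le j<j^*$ is an alarm of the first kind.
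\end{proof}

\section{Algorithm for Large $p$ or Small $d$}\label{sec:grid}

\subsection{The algorithm}

The algorithm has a real parameter $\rho\ge2$. Put $P=\min\{2\rho,L\}$, with $J$ and $N$ as above. Let $S$ be the least integer with $2N(3/4)^S\le e^{-2\rho}$, so that $S=O(\rho)$. Scale and shift so that $\mathcal M\subset[0,1]^d$, and put
\[
h_j=(3/4)^j,\qquad\gamma_j=h_j/(2N).
\]
For each $j\ge0$ and each coordinate $r$, let $\Gamma_{j,r}$ be an independent, uniformly shifted copy of $\gamma_j\mathbb Z$. The pool is $\cP_j=\{(r,z):z\in\Gamma_{j,r}\}$. Along every branch of the tree, round $j$ proceeds as follows.
\begin{enumerate}
\item If $j\ge S$, apply the remaining cuts of $\cP_{j-S}$, ordered by coordinate and then by threshold. We call these cuts \emph{deferred}.
\item For $r=1,\dots,d$, do the following if $b_r-a_r>h_{j+1}$. Take the density $g$ of Lemma~\ref{lem:ramp} on $I=[a_r+h_j/4,\,a_r+3h_j/4]$. Choose one of the $N$ cells with probability equal to its mass. Accept and apply the cut $(r,z)$, where $z$ is the point of $\Gamma_{j,r}$ in that cell.
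\end{enumerate}
The cells have length $\gamma_j$, so given the past, the accepted threshold has density $g$. By induction, $U$ has $\ell_\infty$ diameter at most $h_j$ at the start of round $j$. In particular the algorithm terminates.

\begin{theorem}\label{thm:grid}
For every $\rho\ge2$,
\[
\BE\|c-s(x)\|_\infty\lesssim JL^{1-1/\rho}\|v\|_\rho+e^{-\rho}\|v\|_1.
\]
For $\rho=2$ we also have $\BE\|c-s(x)\|_\infty\lesssim\|v\|_1$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:grid}}

Let $D=\|c-s(x)\|_\infty$. Fix $\omega=(r,z)$ with $z\in Z_r$, and fix a round $i$. Conditioning a grid to contain $z$ amounts to replacing it by its translate through $z$. We always define alarms and $j^*$ from the \emph{original} grids.

\begin{lemma}\label{lem:gridcost}
Replace $\Gamma_{i,r}$ or $\Gamma_{i-S,r}$ by its translate through $z$. If in the resulting run the cut $\omega$ of this grid is the parting cut, applied in round $i$, then $D\le2h_{\max\{i,j^*\}}$.
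\end{lemma}

\begin{proof}
Both $c$ and $s(x)$ are in $U$ at the start of round $i$, so $D\le h_i$. This suffices if $j^*\le i+1$.

Suppose that $j^*\ge i+2$. The pools before round $i-S$ are unchanged, so Lemma~\ref{lem:alarm} gives a center $a^*$. The grid $\Gamma_{i+1,r}$ does not separate $x_r$, $c_r$ and $a^*_r$. Thus these three values and $z$ lie in an interval of length $\gamma_{i+1}$. The translated grid has larger spacing, so none of its cuts other than $\omega$ separates any two of $x,c,a^*$.

It follows that $a^*$ stays with $c$ until $\omega$ is applied, and then stays with $x$ until round $j^*$ starts. Hence $\|a^*-s(x)\|_\infty\le h_{j^*}$. The pool $\cP_{j^*-1}$ does not separate $a^*$ from $c$, so $\|a^*-c\|_\infty\le\gamma_{j^*-1}\le h_{j^*}$.
\end{proof}

Put $D_0=e^{-2\rho}\|v\|_1$ and
\[
Y_i(\omega)=\frac{h_{\max\{i,j^*\}}}{h_i}\,\one[h_{j^*}>D_0]\in[0,1].
\]
In the situation of Lemma~\ref{lem:gridcost}, we have $D\,\one[D>2D_0]\le2h_iY_i(\omega)$.

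An alarm $j$ can equal $j^*(i)$ only for $i\le j+S$. It therefore contributes at most $S+1+\sum_{n\ge1}(3/4)^n=S+4$ to $\sum_iY_i(\omega)$. Round $j$ is an alarm of the first kind with probability at most $\|v\|_1/\gamma_j\le D_0/h_{j+S}$. Among the rounds with $h_j>D_0$, bound this probability by $1$ for the last $S$ and sum a geometric series for the rest. Counting also the alarm of the second kind, we get
\begin{equation}\label{eq:Ysum}
\sum_i\BE\,Y_i(\omega)\le(S+4)(S+5)\lesssim\rho^2.
\end{equation}

We now sum over the possible parting cuts. The points of $\Gamma_{i-S,r}$ have intensity $1/\gamma_{i-S}$, and $h_i/\gamma_{i-S}\le e^{-2\rho}$. Let $g_{i,r}$ be the density of the accepted threshold in round $i$ and coordinate $r$, restricted to $E_r$. Set it to zero if no cut is accepted there, or if $x$ and $c$ have already parted. This function does not depend on $\Gamma_{i,r}$. Lemma~\ref{lem:gridcost} holds for every value of the original grids, so
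\begin{equation}\label{eq:gridsum}
\BE D\le2D_0+2\sum_r\int_{Z_r}\sum_i\BE\Big[\big(e^{-2\rho}+h_ig_{i,r}(z)\big)Y_i(r,z)\Big]\,dz.
\end{equation}

Apply Lemma~\ref{lem:ramp} with $\ell=h_i/2$. If $P=L$, then $e^{-P}\le G_g(z)$ by \eqref{eq:gain}, because $\eps\ge1/k$ on $I$. Otherwise $e^{-P}=e^{-2\rho}$. In both cases
\[
h_ig_{i,r}(z)\le52Je^{-2\rho}+\phi_{i,r}(z),
\]
where $\phi_{i,r}(z)=\min\{2N,\,104J\,G_g(z)\}$ if $g_{i,r}(z)>0$, and $\phi_{i,r}(z)=0$ otherwise. By \eqref{eq:Ysum}, everything in \eqref{eq:gridsum} apart from $\phi$ contributes $O(J\rho^2e^{-2\rho})\|v\|_1\lesssim e^{-\rho}\|v\|_1$.

For the remaining term, use H\"older's inequality with the measure $\phi_{i,r}(z)\,dz/v_r$, omitting coordinates with $v_r=0$. Since $\phi_{i,r}\le 2N$ and $Y_i^\rho\le Y_i$,
\begin{align*}
\sum_{r,i}\int_{Z_r}\BE[\phi_{i,r}Y_i]\,dz
&\le\Big(\BE\sum_{r,i}\sup_z\phi_{i,r}(z)\Big)^{1-1/\rho}
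\Big(\sum_rv_r^\rho\cdot2N\sup_{z\in Z_r}\sum_i\BE\,Y_i(r,z)\Big)^{1/\rho}\\
&\lesssim(JL)^{1-1/\rho}\,(N\rho^2)^{1/\rho}\,\|v\|_\rho.
\end{align*}
The last step uses Lemma~\ref{lem:budget} and \eqref{eq:Ysum}. As $N\lesssim\rho^2$, we have $(N\rho^2)^{1/\rho}=O(1)$, which proves the first bound. For $\rho=2$ we have $h_ig_{i,r}\le2N=O(1)$, and \eqref{eq:Ysum} and \eqref{eq:gridsum} give the second bound. \qed

\section{Algorithm for Finite $p$ in Any Dimension}\label{sec:poisson}

In this section $1<p<\infty$, $q=p/(p-1)$, and $\|\cdot\|$ is the $\ell_p$ norm. Put $P=\min\{p,L\}$, with $J$ and $N$ as before. Note that $N\le128p^2\le128^p$. We use the parameters
\[
C_0=700,\quad C_1=16C_0,\quad C_2=4C_1,\quad\eta=C_2^{-p^2},\quad S=\lceil p\log_4(C_2^p/\eta)\rceil=O(p^3).
\]

\subsection{The algorithm}

We first define the rate at which cuts are accepted.

\begin{lemma}\label{lem:rate}
For every $U$, every coordinate $r$ and every $m\in\BR$, there is a function $f:\BR\to[0,\infty)$ such that
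\begin{enumerate}
\item[(a)] $f(z)\le|z-m|^{p-1}$ for all $z$;
\item[(b)] $\int_If\ge(|I|/C_1)^p$ for every bounded interval $I$;
\item[(c)] $f(y)^q\le52J\,G_f(y)$ for all $y\in[a_r,b_r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha\le\beta$ be the $\lceil|U|e^{-p}\rceil$th smallest and the $\lceil|U|e^{-p}\rceil$th largest $r$th coordinate in $U$. On $(\alpha,\beta)$ we have $\eps\ge\max\{e^{-p},1/k\}\ge e^{-P}$. A threshold outside $[\alpha,\beta]$ has less than an $e^{-p}$ fraction of $U$ on its outer side.

Put $\ell=(\beta-\alpha)/4$. The first or the last quarter of $[\alpha,\beta]$ is at distance at least $\ell$ from $m$. Let $g$ be the density of Lemma~\ref{lem:ramp} on that quarter. Let $\delta(z)$ be the distance from $z$ to $\{\alpha,\beta,m\}$, and define
\[
f_1=\ell^pg/N,\qquad f_2=(\delta/C_0)^{p-1},\qquad f=\max\{f_1,f_2\}.
\]
If $\ell=0$, take $f_1=0$. Since $f_1\le\ell^{p-1}$, property (a) holds.

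Any interval $I$ contains an open interval of length $|I|/4$ that avoids $\alpha,\beta,m$. So $\int_If_2\ge2(|I|/8)^p/(pC_0^{p-1})$, which gives (b) because $p\le2^p$.

We turn to (c). By \eqref{eq:gain}, $G_g\ge e^{-P}$. Lemma~\ref{lem:ramp} then gives $f_1(y)^q\le\ell f_1(y)\le52J\,G_{f_1}(y)$. It remains to show that $f_2(y)^q=(\delta(y)/C_0)^p$ is at most $G_f(y)$. If $y\in[\alpha,\beta]$, then $\delta(y)\le2\ell$, while
\[
G_{f_1}(y)\ge\ell^pe^{-p}/N\ge(2\ell/C_0)^p.
\]
If $y>\beta$, consider the thresholds $z\in(y-\delta(y),y)$. Each has $\pi(y,z)\le e^{-p}$ and $\delta(z)\ge\delta(y)-(y-z)$. Hence
\[
G_{f_2}(y)\ge p\int_0^{\delta(y)}(u/C_0)^{p-1}\,du\ge(\delta(y)/C_0)^p.
\]
The case $y<\alpha$ is symmetric.
\end{proof}

Scale so that the bounding box of $\mathcal M$ has diameter $1$. Let $\Omega$ be the set of cuts meeting this box, with Lebesgue measure in each coordinate. The algorithm runs in continuous time $t\ge1$, and round $j$ is the interval $[4^j,4^{j+1})$. Each node keeps a weight $w(\mu)$ for \emph{every} $\mu\in\mathcal M$, including the centers no longer in $U$. All weights start at $1$, and children inherit the state of their parent. Every branch runs as follows.
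\begin{enumerate}
\item \textbf{Pivots.} At the start of round $j$, draw $m_j\in\mathcal M$ with probability proportional to $w$. Put $\psi_j(r,z)=|z-m_{j,r}|^{p-1}$, which is at most $1$ on $\Omega$.
\item \textbf{Probes.} During round $j$, probes $\omega$ arrive at rate $\eta\psi_j(\omega)\,d\omega\,dt$. Apply each probe at once. Then halve the weight of every center that it separates from the resulting set $U$.
\item \textbf{Candidates.} During round $j$, candidates arrive at rate $\psi_j(\omega)\,d\omega\,dt$. Let $f_t(r,\cdot)$ be the function of Lemma~\ref{lem:rate} for $m_{j,r}$ and the set $U$ just before time $t$. Accept a candidate $\omega$ arriving at time $t$ with probability $f_t(\omega)/\psi_j(\omega)$, and apply it at once. Otherwise it is \emph{deferred}, and is applied at time $4^St$.
\end{enumerate}
Formally, all branches share two independent unit-rate Poisson processes on $[1,\infty)\times\Omega\times[0,1]$, and one uniform variable per round for the pivot. A point $(t,\omega,\xi)$ of the first process is a probe if $\xi\le\eta\psi_j(\omega)$. A point of the second is a candidate if $\xi\le\psi_j(\omega)$, and is accepted if $\xi\le f_t(\omega)$.

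By Lemma~\ref{lem:rate}(b), all centers are eventually separated with probability one. For the analysis we let each branch run forever. The pool $\cP_j$ consists of the probes and candidates that arrive in round $j$.

\begin{theorem}\label{thm:poisson}
We have $\BE\|c-s(x)\|\lesssim JL\,\|v\|$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:poisson}}

On the path of $c$, a probe halves the weights of exactly the centers that it separates from $c$. So the weights, pivots and pools on this path evolve without reference to $U$. We call them the \emph{base process}. Below, $m_j$ and $\psi_j$ refer to the base process.

\begin{lemma}\label{lem:pivot}
We have $\sum_{j\ge0}3\cdot4^j\,\BE\|c-m_j\|^p\le4^{p+1}L/\eta$.
\end{lemma}

\begin{proof}
Let $w_j$ be the weights at the start of round $j$, and let $W_j$ be their sum. Then $W_0=k$ and $W_j\ge w_j(c)=1$. Condition on $w_j$ and $m_j$. The integral of $|z-m|^{p-1}$ over an interval of length $\ell$ is at least $2(\ell/2)^p/p\ge2(\ell/4)^p$. So the number of probes in round $j$ that separate $\mu$ from $c$ is Poisson with mean
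\[
\nu(\mu)\ge6\cdot4^{j-p}\,\eta\,\|c-\mu\|^p.
\]
Thus $\BE\,w_{j+1}(\mu)=w_j(\mu)e^{-\nu(\mu)/2}$. The pivot $m_{j+1}$ is drawn from $w_{j+1}/W_{j+1}$, so
\[
\BE\Big[\frac{W_{j+1}}{W_j}\,e^{\nu(m_{j+1})/2}\Big]=\frac1{W_j}\sum_\mu\BE\,w_{j+1}(\mu)\,e^{\nu(\mu)/2}=1.
\]
By Jensen's inequality, $\BE\,\nu(m_{j+1})/2\le\BE\log(W_j/W_{j+1})$. The right sides sum to at most $\log k$. So the terms of the lemma with $j\ge1$ sum to at most $4^{p+1}\log k/\eta$. The term with $j=0$ is at most $3$.
\end{proof}

Let $\chi_t$ indicate that $x$ and $c$ are in the same node just before time $t$. There are three types of applied cuts: accepted cuts, probes and deferred cuts. For $t$ in round $i$, we associate with them the respective rates
\[
\phi_t=f_t,\qquad\phi_t=\eta\psi_i,\qquad\phi_t=4^{-S}\psi_{i-S},
\]
where the last is zero if $i<S$.

\begin{lemma}\label{lem:first}
For each of the three types,
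\[
B:=\BE\int_1^\infty\chi_t\sum_r\sup_{z\in E_r}\phi_t(r,z)^q\,dt\le104JL.
\]
\end{lemma}

\begin{proof}
For accepted cuts this follows from Lemma~\ref{lem:rate}(c) and Lemma~\ref{lem:budget}. For the other two types, note that every $z\in E_r$ satisfies
\[
\psi_j(r,z)^q=|z-m_{j,r}|^p\le2^p\big(|c_r-m_{j,r}|^p+|E_r|^p\big).
\]
Lemma~\ref{lem:rate}(b) and Lemma~\ref{lem:budget} give $\BE\int\chi_t\sum_r|E_r|^p\,dt\le C_1^p$. Now use Lemma~\ref{lem:pivot}. For probes and deferred cuts respectively, we get
\begin{align*}
B&\le\eta^q\,2^p\big(4^{p+1}L/\eta+C_1^p\big)\le\eta^{q-1}C_2^pL,\\
B&\le4^{-Sq}\,2^p\big(4^S4^{p+1}L/\eta+C_1^p\big)\le4^{-S(q-1)}C_2^pL/\eta.
\end{align*}
Since $q-1\ge1/p$, our choices of $\eta$ and $S$ make both bounds at most $L$.
\end{proof}

Next we bound the damage done by a given parting cut. Let $D=\|c-s(x)\|$ and $D_0=C_1L\|v\|$. Fix a type, a time $t$, and a cut $\omega$ separating $x$ from $c$. The \emph{modified run} uses the same randomness, but applies $\omega$ as one extra cut at time $t$. If the type is ``probe'', it also makes the corresponding weight update. Let $Y_{t,\omega}$ be the value of $D\,\one[D>D_0]$ in the modified run if the extra cut is its parting cut, and zero otherwise.

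\begin{lemma}\label{lem:second}
For each type and each $\omega$, we have $\int_1^\infty\BE\,Y_{t,\omega}^p\,dt\lesssim p^6C_1^pL$.
\end{lemma}

\begin{proof}
Let $t$ lie in round $i$. We define a \emph{shadow process} from the same randomness. If the extra cut is not a probe, the shadow process is the base process. If it is a probe, the shadow process follows the rules of the base process, except that at time $t$ it halves the weights of all centers on $c$'s side of $\omega$.

For a fixed history, this extra halving multiplies the probability of any choice of a later pivot by at most $2$. Given the pivot, the pool of a round has the same law in both processes. Hence
\begin{equation}\label{eq:dp}
\BP_{\rm shadow}(j\text{ is an alarm})\le2^{\max\{j-i,0\}}\,\theta_j,\qquad\text{where }\theta_j:=\BP_{\rm base}(j\text{ is an alarm}).
\end{equation}
Define $j^*$ from the shadow pools, which do not include the extra cut, and put $\tau=\max\{t,4^{j^*}\}$.

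\emph{Step 1: if the extra cut is the parting cut, then no other cut applied on the path of $x$ before time $\tau$ separates $s(x)$ from $c$.} Before time $t$ this holds because $s(x)$ and $c$ share a node. That is all we need if $j^*\le i$.

Suppose that $j^*>i$. The modified run agrees with the shadow process before time $t$, and by then it has applied all pools of the rounds before $i-S$. Take $a^*$ from Lemma~\ref{lem:alarm}. This center is in the node of $c$ just before time $t$, so it is in the node of $x$ just after. Now argue by induction over the events between times $t$ and $4^{j^*}$. As long as the weights on the path of $x$ equal the shadow weights, so do the pivots and pools. The next cut applied then comes from a shadow pool $\cP_j$ with $i-S\le j<j^*$, so it has $x$, $c$ and $a^*$ on one side. Therefore $a^*$ remains with $x$, the new set $U$ lies on $c$'s side, and the weights still agree. As $s(x)$ belongs to every such $U$, Step 1 follows.

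\emph{Step 2: reduction to counting alarms.} For $\mu\ne c$, put $\kappa_\mu=(\|c-\mu\|/C_1)^p\le1$. By Lemma~\ref{lem:rate}(b), accepted cuts separating $\mu$ from $c$ arrive on the path of $x$ at rate at least $\kappa_\mu$, whatever the history. We do not count the extra cut among them. The probability that none arrives before a fixed time $u$ is at most $e^{1-\kappa_\mu u}$.

Let $t_0=C_1^pL/D_0^p=L^{1-p}/\|v\|^p$. Suppose that $Y_{t,\omega}>0$ and $s(x)=\mu$. If $\kappa_\mu\tau\le L$, then $Y_{t,\omega}^p\le C_1^pL/\tau$ and $\tau\le t_0$. Otherwise, by Step 1, no accepted cut separates $\mu$ from $c$ before time $\max\{t,L/\kappa_\mu\}$. Thus
\begin{equation}\label{eq:twoterms}
\BE\,Y_{t,\omega}^p\le C_1^pL\;\BE\frac{\one[\tau\le t_0]}\tau+C_1^p\sum_{\mu\ne c}\kappa_\mu\,e^{1-\max\{\kappa_\mu t,\,L\}}.
\end{equation}
The integral over $t$ of the second term is at most $C_1^p\,k(L+1)e^{1-L}\le2C_1^pL$. For the first term, \eqref{eq:dp} gives
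\[
\BE\frac{\one[\tau\le t_0]}\tau\le\sum_{j\ge i-S,\ 4^j\le t_0}4^{-\max\{i,j\}}\,2^{\max\{j-i,0\}}\,\theta_j.
\]
Round $i$ has length $3\cdot4^i$. Summing over $i\le j+S$ for each $j$, we obtain
\begin{equation}\label{eq:count}
\int_1^\infty\BE\frac{\one[\tau\le t_0]}\tau\,dt\le3(S+2)\sum_{j:\,4^j\le t_0}\theta_j.
\end{equation}

\emph{Step 3: counting alarms.} Alarms of the second kind contribute at most $1$ to the last sum. For $4^j\le t_0$ we have $4^j\|v\|^p\le L$, so Lemma~\ref{lem:pivot} gives $4^j\,\BE(\|c-m_j\|+\|v\|)^p\le C_2^pL/\eta$. By the inequalities of H\"older and Jensen, the expected number of cuts in $\cP_j$ that separate $x$ from $c$ is at most
\[
6\cdot4^j\,\|v\|\;\BE\big(\|c-m_j\|+\|v\|\big)^{p-1}
\le6\cdot4^{j/p}\,\|v\|\,(C_2^pL/\eta)^{1/q}
\le6\,(4^{j+S}/t_0)^{1/p}.
\]
Here we used $\|v\|L^{1/q}=t_0^{-1/p}$ and $C_2^p/\eta\le4^{S/p}$. Bound the probability by $1$ for the last $S$ rounds with $4^j\le t_0$, and sum a geometric series for the rest. This gives $\sum_{4^j\le t_0}\theta_j\le1+S+O(p)$. Since $S=O(p^3)$, the lemma follows from \eqref{eq:twoterms} and \eqref{eq:count}.
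\end{proof}

We now prove the theorem. If $D>0$, exactly one point of the two Poisson processes yields the parting cut. We apply the Mecke equation to the sum over all points.

Adding a point whose cut $(r,z)$ is applied at time $t$ changes nothing before time $t$, and it produces the modified run. This is also true for a deferred cut, whose point has time $4^{-S}t$. The added cut is the parting cut exactly when $\chi_t=1$ and $z\in E_r$. Integrating out the mark $\xi$, and rescaling time for deferred cuts, gives a factor of at most $\phi_t(r,z)$. Hence
\[
\BE D\le D_0+\sum_{\rm types}\BE\int_1^\infty\sum_r\int_{E_r}\chi_t\,\phi_t(r,z)\,Y_{t,(r,z)}\,dz\,dt.
\]
Write $dz=v_r\cdot(dz/v_r)$, and note that $dz/v_r$ is a probability measure on $Z_r$. By H\"older's inequality and Lemmas~\ref{lem:first} and~\ref{lem:second}, each type contributes at most
\[
B^{1/q}\Big(\sum_rv_r^p\,\sup_{z\in Z_r}\int_1^\infty\BE\,Y_{t,(r,z)}^p\,dt\Big)^{1/p}
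\lesssim(JL)^{1/q}\,p^{6/p}\,L^{1/p}\,\|v\|\lesssim JL\,\|v\|.
\]
As $D_0\lesssim L\|v\|$, this proves Theorem~\ref{thm:poisson}. \qed

\subsection{Finishing the upper bound}

We claim that for all $k,d,p$, one of our algorithms satisfies $\BE\|c-s(x)\|_p\lesssim\Psi\,\|v\|_p$. Take $\mathcal M$ to be an optimal set of centers and $c$ the center nearest to $x$. The triangle inequality and linearity of expectation then give the upper bound in Theorem~\ref{thm:main}.

If $d\le L$, then $\Psi=\Theta(d)$. Theorem~\ref{thm:grid} with $\rho=2$ gives $\BE\|c-s(x)\|_p\lesssim d^{1/p}\|v\|_1\le d\,\|v\|_p$.

If $d>L$, put $\rho=2+\log(d/L)$, so that $\Psi=\Theta(L\log(2\min\{p,L,\rho\}))$. For $p\ge\rho$, Theorem~\ref{thm:grid} gives
\[
\BE\|c-s(x)\|_p\lesssim d^{1/p}\Big(JL^{1-1/\rho}d^{1/\rho-1/p}+\frac Ld\,d^{1-1/p}\Big)\|v\|_p\le(eJ+1)L\,\|v\|_p,
\]
where $J=O(\log(2\min\{\rho,L\}))$. For $1<p<\rho$, the claim is Theorem~\ref{thm:poisson}. For $p=1$, use that theorem with the exponent $1+1/\log(2d)$, whose norm is within a factor $e$ of $\ell_1$.

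\subsection{Running time}

Theorem~\ref{thm:main} does not depend on this subsection, and we have not tried to match the near-linear time of~\cite{EMN}. Let $R\ge1$ be the diameter of the bounding box divided by the least distance between two centers. The first algorithm stops after $O(\log 2R)$ rounds, each of polynomial time.

The second algorithm needs $O(p\log 2R+\log L)$ rounds in expectation, by Lemma~\ref{lem:rate}(b), and we use it only for $p=O(\log 2d)$. It need not list the cuts that split nothing. A deferred cut has no effect before it is applied, so it can be generated at that time, from the stored rate $\psi-f$. Along a branch, all rates are explicit and piecewise constant in time, changing only with $U$ or the pivot, now or $S$ rounds earlier. So the next cut that splits $U$ can be sampled directly. The other probes matter only through their Poisson counts in the at most $kd$ intervals between consecutive coordinates of centers. With unit-cost real arithmetic and sampling, the expected time is polynomial in $k$, $d$ and $\log 2R$.

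\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $k_0$ such that the following holds. Let $k\ge k_0$, $2\le P\le(\log k)/20$ and $d=\lceil20e^{2P}\log k\rceil$. Then $\price_p(k,d)=\Omega(\log k\log P)$ for every $p\in[P/2,\infty]$.
\end{theorem}

\subsection{The construction}

Put $\delta=16/\log k$, $\theta=1/(1+\delta)$ and $n=\lfloor\log P/\log(1+\delta)\rfloor$. For large $k$ we have $\delta\le1$, $n=\Theta(\log k\log P)$ and $d\le k^{0.1+o(1)}$. Let $\pi$ be the distribution on $\{0,\dots,n\}$ with tails
\[
F(z):=\pi(\{z,\dots,n\})=\exp\big(2-2(1+\delta)^z\big),\qquad0\le z\le n.
\]
Let $\nu=\pi^{\otimes d}$, and draw $\mu_1,\dots,\mu_k$ independently from $\nu$. The data set consists of the $k$ \emph{pairs} $\{\mu_i,\mu_i+\one\}$, where $\one$ is the all-ones vector. Its optimal cost is at most $kd^{1/p}$. A \emph{box} will mean a product of integer intervals in $\{0,\dots,n\}^d$.

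\begin{lemma}\label{lem:sample}
With probability $1-o(1)$, both of the following hold.
\begin{enumerate}
\item[(a)] Points in different pairs are at $\ell_p$ distance at least $\Delta:=nd^{1/p}/300$.
\item[(b)] For every box $Q$, the number of $\mu_i$ in $Q$ differs from $k\nu(Q)$ by at most $k^{0.6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F(n)\ge e^{2-2P}$ and $F(\lfloor n/2\rfloor+1)\le e^{2-2\sqrt P}<1/2$. So two samples from $\pi$ differ by at least $n/2$ with probability at least $e^{-2P}$. By the Chernoff bound, two given centers differ by this much in at least $de^{-2P}/2$ coordinates, except with probability $k^{-2.5}$. As $P\le2p$, their distance is then at least $nd^{1/p}/(4e^4)$. A union bound and the triangle inequality give (a).

By Hoeffding's inequality, (b) fails for a given box with probability at most $2e^{-2k^{0.2}}$. There are at most $(n+1)^{2d}\le\exp(k^{0.1+o(1)})$ nonempty boxes.
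\end{proof}

Fix centers with these properties, and fix any tree of cuts with at most $k$ leaves. For a node $u$, let $Q(u)$ be the set of $y\in\{0,\dots,n\}^d$ such that both $y$ and $y+\one$ reach $u$. This set is a box. The next lemma says that a tree cannot make these boxes small without losing mass.

\begin{lemma}\label{lem:iso}
If $u$ has children $u'$ and $u''$, then $\nu(Q(u'))^\theta+\nu(Q(u''))^\theta\le\nu(Q(u))^\theta$.
\end{lemma}

\begin{proof}
Let the cut at $u$ be in coordinate $r$, and let $z$ be the largest integer below its threshold. The two children keep the parts of $Q(u)$ with $y_r<z$ and with $y_r>z$. If no point of $Q(u)$ has $y_r=z$, then one child keeps all of $Q(u)$ and the claim is clear. Call such a cut \emph{trivial}.

Otherwise, let $A$ and $B$ be the $\pi$-masses of the parts of the $r$th side of $Q(u)$ below and above $z$. As $\nu$ is a product measure, it suffices to show that
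\[
(A+B+\pi(z))^\theta-A^\theta-B^\theta\ge0.
\]
The left side is nonincreasing in $A$ and in $B$. So we may take $A=1-F(z)$ and $B=F(z+1)$, where $F(n+1)=0$. Then $A+B+\pi(z)=1$ and $A^\theta\le1-\theta F(z)$. Also $B^\theta\le e^{-2(1-\theta)}F(z)\le\theta F(z)$, because $\theta\ge1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Call a pair \emph{clean} if some leaf contains both of its points and no other data point. We first show that at most $k/2$ pairs are clean.

Call a node $u$ \emph{heavy} if $\nu(Q(u))\ge k^{-1/4}$, and \emph{light} otherwise. Let $\mathcal L$ be the set of light nodes that have a nonempty box and a heavy parent. No node of $\mathcal L$ is an ancestor of another. So Lemma~\ref{lem:iso} gives $\sum_{u\in\mathcal L}\nu(Q(u))^\theta\le1$, and therefore
\[
\sum_{u\in\mathcal L}\nu(Q(u))\le k^{-(1-\theta)/4}\le k^{-\delta/8}=e^{-2}.
\]

The parent of a node of $\mathcal L$ is heavy and has a nontrivial cut. Such a cut strictly reduces the sum of the side lengths of the box, which is at most $d(n+1)$. Hence distinct such parents with the same sum have disjoint boxes, and there are at most $k^{1/4}$ of them for each value of the sum. It follows that $|\mathcal L|\le2d(n+1)k^{1/4}\le k^{0.35+o(1)}$.

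By Lemma~\ref{lem:sample}(b), a heavy leaf contains at least $k^{3/4}-k^{0.6}\ge2$ whole pairs. So for every clean pair, $\mu_i$ lies in $Q(u)$ for some $u\in\mathcal L$. By Lemma~\ref{lem:sample}(b) again, the number $g$ of clean pairs satisfies
\[
g\le e^{-2}k+|\mathcal L|\,k^{0.6}\le k/2.
\]

The other $2(k-g)$ points lie in at most $k-g$ leaves. At most $k-g$ of them are alone in a leaf. So at least $k/2$ points lie in leaves that meet two or more pairs. Consider such a leaf, with $j$ points, and any center for it. The points at distance less than $\Delta/2$ from the center all belong to one pair. Thus at least $\max\{1,j-2\}\ge j/3$ of the points are at distance at least $\Delta/2$. The tree therefore costs at least $k\Delta/12$, which is at least $n/3600$ times the optimum. \qed

\subsection{Finishing the lower bound}

The price is nondecreasing in $d$, since we can pad with zero coordinates. It is also nondecreasing in $k$. Indeed, add one very distant point to an instance. A good tree with $k+1$ leaves must give that point its own leaf, and deleting this leaf gives a tree with $k$ leaves for the original instance.

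Let $K=21e^4$, and assume that $k_0\ge e^{40}$. If $k\ge k_0$ and $d\ge K\log k$, apply Theorem~\ref{thm:lower} with
\[
P=\min\Big\{2p,\ \frac{\log k}{20},\ \frac12\log\frac d{21\log k}\Big\}\ge2.
\]
The construction fits in $d$ dimensions, and $\log k\log P=\Theta(\Psi)$.

If $d<K\log k$, then $\Psi=\Theta(d)$. Put $k'=\lfloor e^{d/K}\rfloor\le k$. If $k'\ge k_0$, then Theorem~\ref{thm:lower} with $k'$ clusters and $P=2$ gives the bound $\Omega(\log k')=\Omega(d)$.

In the remaining cases $k$ or $d$ is bounded by an absolute constant. Then $\Psi=O(1)$, while the price is at least $1$. This completes the proof of Theorem~\ref{thm:main}.

\end{document}
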